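# Dense Label Interactions Can Cost a Quadratic Factor in Decomposable Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-label conformal confidence sets can be enumerated efficiently when the non-conformity loss is encoded by a small decomposable circuit. For a dense matrix of pairwise interactions on $n$ labels, Ledaguenel, Capelli and Lagniez compile the complementary matrix and then count the active labels, which multiplies the circuit size by $O(n^2)$. We prove that this factor is optimal in the worst case. For large $n$ and every $s$ between $n$ and $2^{n^{1/10}}$, we construct a matrix whose complement compiles to size $O(s)$, while every decomposable encoding of its own loss has size $\Omega(n^2s)$. In particular, complementation can turn linear size into cubic size. The bound is unconditional. It allows arbitrary auxiliary variables, non-smooth circuits and any constant additive error. We derive the same bound for $(\min,+)$ circuits that minimize the loss for all modular costs. We also show that the factor $p^2$ is optimal, already on inputs of linear size, for restricting a decomposable circuit to models of cardinality $p$ and for extracting the degree $p$ component within monotone arithmetic circuits.

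## 1 INTRODUCTION

A multi-label conformal classifier returns all labelsets whose loss lies below a calibrated threshold. Ledaguenel et al. [2026] list these labelsets with delay $O(n\cdot|\kappa|)$, where $n$ is the number of labels and $\kappa$ is a smooth decomposable circuit that forms a **weighted functional encoding** of the loss. The strength of this guarantee depends on how small such a circuit can be.

Their main application is a loss that penalizes pairs of labels never seen together in training. Most pairs are penalized in their example, so they compile the few unpenalized pairs into a circuit of size $s$. They recover the loss by splitting each node according to the number of active labels below it. The result has size $O(n^2s)$.

There are reasons to suspect that this bound is loose. The splitting costs only a factor $n$ on decision diagrams. On tree decompositions of bounded width, an amortized analysis also saves a factor $n$. Moreover, an encoding does not have to count labels at all: it may use other auxiliary variables and an unrelated decomposition.

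In this paper, we show that the factor $n^2$ cannot be reduced by more than a constant. For each size $s$ from $n$ to $2^{n^{1/10}}$, we give an interaction matrix on which the construction is optimal among all decomposable encodings. It stays optimal if smoothness and the uniqueness of auxiliary values are dropped, and if a constant additive error is allowed. We then transfer the bound to pure dynamic programming, to cardinality constraints and to monotone arithmetic circuits. These are asymptotic bounds on circuit size, with very large constants. They do not bound the delay of arbitrary enumeration algorithms.

**Outline** Section 2 discusses earlier results and Section 3 fixes the circuit model. Section 4 states the main theorem and builds the matrices. Section 5 studies their cuts and Section 6 proves the lower bound. Section 7 draws the consequences and Section 8 concludes.

## 2 RELATED WORKS

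The interaction loss was studied by Najjar et al. [2026]. The upper bounds that we match are Proposition 10 and Lemma 11 of Ledaguenel et al. [2026]. The splitting behind them is the boolean form of the homogenization of Strassen [1973]. It also appears, with a quadratic factor, in Amarilli et al. [2017, Proposition B.3] and Capelli et al. [2023, Theorem 9]. We know of no earlier matching lower bound for these constructions. The classical quadratic monotone bound for convolution [Schnorr, 1976] exhibits only a linear overhead, since its input already has linear size.

The cost of counting has also been examined for graph bisection. On bounded treewidth, Hanaka et al. [2020] and Brinkop and Jansen [2021] bring the running time from cubic down to quadratic in $n$. Conditional lower bounds address the factor $n^2$ [Eiben et al., 2019] and the exponential dependence on treewidth [Hanaka et al., 2020] separately. We need a single instance on which the two costs multiply.

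Unconditional lower bounds in terms of graph width are known for decomposable circuits [Amarilli et al., 2020] and for tropical circuits [Korhonen, 2021, Kluk and Nederlof, 2025]. A bound that loses a constant in the exponent cannot detect a factor $n^2$ here. We have to determine the size up to a constant factor.

Finally, our proof borrows several tools. Covering the inputs according to a balanced node of their certificates follows Jerrum and Snir [1982] and Bova et al. [2016]. Lemma 8 adapts the parametrization of monotone sets of Minty [1962]. Lemma 4 uses the folklore fact that a deep complete ternary tree cannot be bisected by cutting few edges.

## 3 PRELIMINARIES

We identify the labels $Y_1,\dots,Y_n$ with $[n]=\{1,\dots,n\}$. A labelset is a vector $\mathbf y\in\{0,1\}^n$. For a vector $\mathbf d$ and $S\subseteq[n]$, we write $\mathbf d(S)=\sum_{u\in S}d_u$ and $\bar S=[n]\setminus S$. We also write $|\mathbf y|=\mathbf y([n])$. All implicit constants are absolute.

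### 3.1 BOOLEAN CIRCUITS AND ENCODINGS

We follow the terminology of Darwiche and Marquis [2002]. A circuit has $\wedge$-nodes and $\vee$-nodes, and its leaves are literals, $\top$ or $\bot$. Its size is its number of edges, and $\mathrm{var}(g)$ is the set of variables below a node $g$. It is a DNNF if the children of each $\wedge$-node have disjoint variable sets. It is an sDNNF if, in addition, the children of each $\vee$-node have equal variable sets. It is an sd-DNNF if these children are also pairwise inconsistent.

Given a symmetric matrix $\mu\in\{0,1\}^{n\times n}$, whose diagonal is ignored, let
$$q_\mu(\mathbf y)=\sum_{i<j}\mu_{ij}y_iy_j,\qquad \ell_\mu(\mathbf a,\mathbf y)=\sum_i f(a_i,y_i)+q_\mu(\mathbf y),$$
where $\mathbf a$ is a vector of scores and $f$ is real-valued. A **gap** is a pair $\{i,j\}$ with $\mu_{ij}=0$. The gaps form the edge set $E$ of the **gap graph** $G$, so that
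$$q_\mu(\mathbf y)=\binom{|\mathbf y|}{2}-\sum_{ij\in E}y_iy_j.\tag{1}$$
We write $F^{1-\mu}$ for the boolean function $\bigwedge_{ij\in E}(Z_{ij}\Leftrightarrow Y_i\wedge Y_j)$.

A **weighted functional encoding** of $\ell_\mu$ consists of a circuit $\kappa(\mathbf Y,\mathbf Z)$, a modular loss and real weights $\nu$ on the literals of $\mathbf Z$. Each $\mathbf y$ must extend to exactly one model $\mathbf{yz}$ of $\kappa$. The modular loss plus the weight of the literals of $\mathbf z$ must equal $\ell_\mu(\mathbf a,\mathbf y)$.

We use the following upper bounds [Ledaguenel et al., 2026, Propositions 8–10]. *If $F^{1-\mu}$ has an sDNNF of size $s$, then $\ell_{1-\mu}$ and $\ell_\mu$ have weighted functional encodings in sDNNF of sizes $s$ and $O(n^2s)$ respectively.*

### 3.2 WEIGHTED CIRCUITS

We prove the lower bound in a more permissive model. A **certificate** of a DNNF is a subtree of its unfolding that contains the root, all children of each of its $\wedge$-nodes, exactly one child of each of its $\vee$-nodes, and no leaf $\bot$. It mentions each variable at most once. It is **compatible** with $\mathbf y$ if $\mathbf y$ satisfies its literals.

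**Definition 1** (Representation)**.** *Consider a DNNF on the labels with a real weight on each leaf. Let $\mathrm{val}(\mathbf y)$ be the least total leaf weight of a certificate compatible with $\mathbf y$, or $+\infty$ if there is none. The circuit is an **$\eta$-representation** of $q_\mu$ if there is an affine function $c$ such that*
$$|\mathrm{val}(\mathbf y)+c(\mathbf y)-q_\mu(\mathbf y)|\le\eta\quad\text{for all }\mathbf y.$$

**Proposition 1.** *A weighted functional encoding of $\ell_\mu$ in DNNF yields a $0$-representation of $q_\mu$ of the same size.*

*Proof.* Fix $\mathbf a$. The weight of the model extending $\mathbf y$ differs from $q_\mu(\mathbf y)$ by an affine function. This remains true after we shift $\nu(Z)$ and $\nu(\neg Z)$ by a common constant, for each auxiliary variable $Z$, so that the smaller one is $0$.

Replace each auxiliary literal by a leaf $\top$ of the same weight, and give weight $0$ to the other leaves. A certificate compatible with $\mathbf y$ extends to a model $\mathbf{yz}$ of equal weight. Conversely, each model satisfies a certificate of no greater weight. Hence $\mathrm{val}(\mathbf y)$ is the least weight of a model extending $\mathbf y$. □

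**Remark 1.** *Uniqueness of $\mathbf z$ played no role. Encodings that define the loss as a minimum over several extensions are therefore covered too. An additive error $\eta$ in the loss gives an $\eta$-representation.*

## 4 HARD INTERACTION MATRICES

**Theorem 2.** *For every sufficiently large $n$ and every $s$ with $n\le s\le 2^{n^{1/10}}$, there is an explicit matrix $\mu$ on $n$ labels, with at most $n$ gaps, such that:*

1. *$F^{1-\mu}$ has an sd-DNNF of size $O(s)$;*
2. *for $0\le\eta\le n^{1/4}$, every $\eta$-representation of $q_\mu$ has size $\Omega\big(n^2s/(1+\eta)\big)$.*

*Consequently, the smallest weighted functional encoding of $\ell_\mu$, in DNNF or in sDNNF, has size $\Theta(n^2s)$.*

### 4.1 CONSTRUCTION

We start from a fixed graph $H$. It contains a clique of four **hubs** and $27$ disjoint complete ternary trees of depth $h=325$. The root of the $i$-th tree is adjacent to all hubs except hub number $i \bmod 4$. Each hub is thus adjacent to at least $20$ roots. Let $\Lambda$ be the set of the $27\cdot3^h$ leaves of the trees. All other vertices of $H$ are called **inner**. Set
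$$m=\Big\lfloor\frac{\log_2 s}{4}\Big\rfloor,\qquad L=2\Big\lfloor\frac{n}{4|\Lambda|m}\Big\rfloor,\qquad b=mL,\qquad r=\Big\lfloor\frac{L}{|H|^2m}\Big\rfloor,$$
where $|H|$ is the number of vertices of $H$. Then $2^{4m}=\Theta(s)$, $m\le n^{1/10}$, $b=\Theta(n)$ and $r=\Theta(n/m^2)$.

The gap graph $G$ is made of the following labels.

- **Core labels.** Each vertex $v$ of $H$ has a group $K_v$ of $m$ core labels. Two distinct core labels are **linked** if their groups are equal or adjacent in $H$. Links are not edges of $G$.
- **Connectors.** Each linked pair has $r$ connectors, adjacent exactly to the two labels of the pair.
- **Counters.** For $v\in\Lambda$, each label of $K_v$ has $L$ counters, adjacent only to that label. Each leaf $v$ thus owns $b$ counters.

Let $C$ be the set of counters. Its size $|\Lambda|b$ is even and at most $n/2$. There are at most $(|H|m)^2r/2\le b/2\le n/4$ connectors, and at most $n/4$ core labels for large $n$. We add isolated labels to reach $n$ labels in total. The graph $G$ has at most $n$ edges, and each edge has exactly one core endpoint.

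**Proposition 3.** *$F^{1-\mu}$ has an sd-DNNF of size $O(n+2^{4m})=O(s)$.*

*Proof.* We branch on the core labels along $H$, with at most four groups involved at a time. Appendix A gives the circuit and its size. □

### 4.2 OVERVIEW OF THE LOWER BOUND

Every certificate has a node that divides the labels into three parts, none of which holds more than half of the counters. The graph leaves only two options for such a division. It may cut so many core labels from their neighbors that the node serves very few labelsets. Otherwise, all three parts are large and four whole groups are cut. In that case the node essentially fixes $4m$ core bits and two separate counts, which accounts for the factors $s$ and $n^2$.

## 5 CUTS OF THE GAP GRAPH

A set $S\subseteq[n]$ defines a cut with sides $S$ and $\bar S$. For a label $u$, let $N_S(u)$ be the set of its neighbors in $G$ that lie on the side opposite to $u$.

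**Definition 2** (Exposed labels)**.** *A core label $x$ is **exposed** by $S$ if there is a set $U_x$ of at least $r/2$ labels, either all connectors or all counters, such that $N_S(u)=\{x\}$ for every $u\in U_x$.*

The sets $U_x$ of distinct exposed labels are disjoint. If two linked labels lie on opposite sides, then each of their $r$ connectors has exactly one neighbor across the cut, so one of the two labels is exposed.

A partition $(S_1,S_2,S_3)$ of $[n]$, with empty parts allowed, is **balanced** if each part contains at most half of the counters.

**Lemma 4.** *Let $(S_1,S_2,S_3)$ be a balanced partition in which each part exposes at most $16m$ labels. Then:*

1. *some part exposes all labels in the groups of four inner vertices of $H$;*
2. *there are distinct leaves $v_1,v_2,v_3$ such that $S_i$ contains at least $3b/4$ counters of $v_i$.*

*Proof.* Let $S$ be any one of the parts. Call a vertex of $H$ *dead* if its whole group is exposed by $S$, and *live* otherwise. At most $16$ vertices are dead. The unexposed labels of a live vertex all lie on one side of the cut, and we color the vertex by that side. Adjacent live vertices get the same color. We color the dead vertices arbitrarily.

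Call a counter *misplaced* if its side differs from the color of its leaf. At most $16mL=16b$ counters are attached to exposed labels. Each unexposed label has fewer than $r/2$ misplaced counters, and $|\Lambda|mr/2\le b$. So at most $17b$ counters are misplaced. If $k_S$ is the number of leaves colored $S$, then
$$\big|\,|S\cap C|-k_Sb\,\big|\le17b.\tag{2}$$

*First claim.* Take for $S$ a part with the most counters. Each side of its cut then holds at most $2|C|/3=18\cdot3^hb$ counters. Suppose that at most three inner vertices are dead.

If three hubs are dead, then all inner tree vertices are live, and the remaining hub is adjacent to at least $20$ roots. Otherwise, every root is adjacent to a live hub, and at least $24$ trees have no dead inner vertex. The live hubs share one color, so in both cases at least $20\cdot3^h-16$ leaves have that color. The corresponding side holds at least $(20\cdot3^h-33)b>18\cdot3^hb$ counters, a contradiction.

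*Second claim.* Let $S$ again be any part. A tree edge whose ends have different colors has a dead end, so there are at most $4\cdot16=64$ such edges. Following the changes of color from the roots downwards, we write $k_S$ as a multiple of $3^h$ plus at most $64$ terms $\pm3^e$ with $0\le e<h$, one for each of these edges.

One of the $65$ disjoint intervals $\{j-5,\dots,j-1\}$, for $j=5,10,\dots,325$, contains none of the exponents. For this $j$, the terms of exponent less than $j$ have total absolute value at most $64\cdot3^{j-6}<3^j/6$. The rest of $k_S$ is a multiple of $3^j$, whereas $|\Lambda|/2$ is an odd multiple of $3^j/2$. Therefore
$$\big|k_S-|\Lambda|/2\big|\ge3^j/3\ge81.$$

By (2) and balance, each part has at most $|C|/2-64b$ counters. Hence each part has at least $128b$ counters, and (2) gives $k_S\ge111$. One of these $k_S$ leaves has at most $17b/111<b/4$ misplaced counters. The three leaves obtained in this way are distinct because the parts are disjoint. □

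## 6 LOWER BOUND

We fix $0\le\eta\le n^{1/4}$ and set $\lambda=\lfloor4\eta\rfloor+1$, so that $\lambda>4\eta$.

### 6.1 EXCHANGE SETS

For $S\subseteq[n]$ and $\mathbf d\in\mathbb Z^n$, let
$$\Delta_S(\mathbf d)=\sum_{u\in S,\ w\in\bar S}\mu_{uw}d_ud_w=\mathbf d(S)\,\mathbf d(\bar S)-\sum_{x\text{ core}}d_x\,\mathbf d(N_S(x)).\tag{3}$$
If $\hat{\mathbf y},\hat{\mathbf y}'$ are obtained from $\mathbf y,\mathbf y'$ by exchanging their values on $S$, then expanding the products gives
$$q_\mu(\mathbf y)+q_\mu(\mathbf y')-q_\mu(\hat{\mathbf y})-q_\mu(\hat{\mathbf y}')=\Delta_S(\mathbf y-\mathbf y').\tag{4}$$

**Definition 3** (Exchange set)**.** *A set $R$ of labelsets is an **exchange set** if there is a balanced partition $(S_1,S_2,S_3)$ such that $\Delta_{S_i}(\mathbf y-\mathbf y')>-\lambda$ for all $\mathbf y,\mathbf y'\in R$ and all $i$.*

**Lemma 5.** *If $\kappa$ is an $\eta$-representation of $q_\mu$, then $\{0,1\}^n$ is a union of $O(|\kappa|)$ exchange sets.*

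*Proof.* Make all $\wedge$-nodes binary, at the cost of a constant factor in size. Add a unary $\vee$-node above the root and declare its variable set to be $[n]$. Call a node *heavy* if its variable set contains more than half of the counters. The new root is heavy and the leaves are not.

For each $\mathbf y$, fix a compatible certificate of least weight. It contains a heavy node $g$ with no heavy child in the certificate. Set $S_3=[n]\setminus\mathrm{var}(g)$.

- If $g=g_1\wedge g_2$, assign $\mathbf y$ to $g$, and set $S_1=\mathrm{var}(g_1)$ and $S_2=\mathrm{var}(g_2)$.
- If $g$ is a $\vee$-node with selected child $g_1$, assign $\mathbf y$ to the edge $(g,g_1)$. For this edge, fix a set $S_1$ with $\mathrm{var}(g_1)\subseteq S_1\subseteq\mathrm{var}(g)$ that contains exactly $|C|/2$ counters. Set $S_2=\mathrm{var}(g)\setminus S_1$.

In both cases the partition is balanced. The certificate splits into three pieces: the subtree at $g_1$, the subtree at $g_2$ (empty in the second case), and the remainder. By decomposability, the $i$-th piece mentions only labels of $S_i$.

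Let $\mathbf y,\mathbf y'$ be assigned to the same node or edge. Exchanging the $i$-th pieces of their certificates preserves the total weight. It produces certificates compatible with the labelsets $\hat{\mathbf y},\hat{\mathbf y}'$ obtained by exchange on $S_i$. Thus
$$\mathrm{val}(\hat{\mathbf y})+\mathrm{val}(\hat{\mathbf y}')\le\mathrm{val}(\mathbf y)+\mathrm{val}(\mathbf y').$$
The affine function of Definition 1 has the same sum on both pairs. So (4) gives $\Delta_{S_i}(\mathbf y-\mathbf y')\ge-4\eta>-\lambda$. □

### 6.2 RANDOM LABELSETS

We measure exchange sets with the following distribution. For each leaf $v\in\Lambda$, draw a bias $\theta_v$ uniformly and independently from $[1/4,3/4]$. Given the biases $\theta$, all labels are independent. A counter of $v$ equals $1$ with probability $\theta_v$, and every other label equals $1$ with probability $1/2$.

We use two standard facts about a binomial distribution with $k$ trials and parameter in $[1/4,3/4]$: it is unimodal, and each value has probability $O(k^{-1/2})$.

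**Lemma 6.** *Let $(S_1,S_2,S_3)$ satisfy the second conclusion of Lemma 4, and let $X_i=\mathbf y(S_i\cap C)$. Every value of $(X_1,X_2,X_3)$ has probability $O(n^{-3})$.*

*Proof.* Given $\theta$, the $X_i$ are independent. Let $e_i(\theta)$ be their means. Split $X_i$ into two independent sums, each including at least $\lfloor3b/8\rfloor$ counters of $v_i$. Each sum has variance at most $n/4$ and takes any given value with probability $O(n^{-1/2})$.

If $X_i=k_i$, then one of the two sums deviates from its mean by at least $|k_i-e_i|/2$. Apply Chebyshev's inequality to that sum and the pointwise bound to the other. We get
$$\Pr[X_i=k_i\mid\theta]=O\big(\varphi(k_i-e_i)\big),\qquad\text{where }\varphi(t)=n^{-1/2}\min(1,n/t^2).$$
Note that $\int_{\mathbb R}\varphi=4$.

Now fix all biases except $(\theta_{v_1},\theta_{v_2},\theta_{v_3})$, whose density is at most $8$. The vector $(e_1,e_2,e_3)$ is an affine function of this triple. Its matrix $M$ has as entry $M_{ij}$ the number of counters of $v_j$ in $S_i$. In each column, the diagonal entry is at least $3b/4$ and the other entries sum to at most $b/4$. By Gershgorin's theorem, $|\det M|\ge(b/2)^3$.

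Hence $(e_1,e_2,e_3)$ has density at most $64/b^3$, and the expectation of $\prod_i\varphi(k_i-e_i)$ is at most $4^3\cdot64/b^3=O(n^{-3})$. □

**Definition 4** (Trace)**.** *Let $D$ be a set of labels exposed by $S$. The **trace** $\sigma(\mathbf y)$ with respect to $(S,D)$ consists of the values $y_x$ of the core labels $x\notin D$, together with the integers*
$$\mathbf y(N_S(x))-\lambda y_x\qquad(x\in D).$$

The trace of a random labelset is of little help in guessing its restriction $\mathbf y_D$ to $D$.

**Lemma 7.** *If $|D|\le16m$, then every function $\psi$ satisfies $\Pr[\mathbf y_D=\psi(\sigma(\mathbf y))]=O(2^{-|D|})$.*

*Proof.* Condition on $\theta$ and on all labels outside $D\cup\bigcup_{x\in D}U_x$. For $x\in D$, the set $N_S(x)$ contains $U_x$. It contains no core label, and no label of $U_w$ for $w\neq x$. Knowing the trace is therefore the same as knowing the integers $\mathbf y(U_x)-\lambda y_x$ for $x\in D$.

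The variables $y_x$ and $\mathbf y(U_x)$, for $x\in D$, are all independent. Let $P_x$ be the binomial law of $\mathbf y(U_x)$. The best guess succeeds with probability
$$\prod_{x\in D}\sum_{k\in\mathbb Z}\tfrac12\max\big(P_x(k),P_x(k+\lambda)\big)=2^{-|D|}\prod_{x\in D}\Big(1+\tfrac12\sum_{k\in\mathbb Z}|P_x(k)-P_x(k+\lambda)|\Big).$$
By unimodality, $\sum_k|P_x(k)-P_x(k+1)|=2\max_kP_x(k)=O(r^{-1/2})$. Each factor on the right is thus $1+O(\lambda/\sqrt r)$. Their product is bounded, because $\lambda|D|/\sqrt r=O(\lambda m^2/\sqrt n)=O(n^{-1/20})$. □

### 6.3 EXCHANGE SETS ARE SMALL

Inside an exchange set, on the other hand, the trace and the cardinality determine $\mathbf y_D$.

**Lemma 8.** *Let $R$ be an exchange set with partition $(S_1,S_2,S_3)$. Let $S$ be one of the parts and $D$ a set of labels exposed by $S$. Suppose that $\mathbf y,\mathbf y'\in R$ satisfy $|\mathbf y|=|\mathbf y'|$ and $\sigma(\mathbf y)=\sigma(\mathbf y')$. Then $\mathbf y_D=\mathbf y'_D$, and $|\mathbf y(S_i)-\mathbf y'(S_i)|<\sqrt\lambda$ for every $i$.*

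*Proof.* Let $\mathbf d=\mathbf y-\mathbf y'$. Equal cardinalities give $\mathbf d(\bar S_i)=-\mathbf d(S_i)$ for every $i$. Equal traces give $d_x=0$ for core labels $x\notin D$, and $\mathbf d(N_S(x))=\lambda d_x$ for $x\in D$. By (3),
$$-\lambda<\Delta_S(\mathbf d)=-\mathbf d(S)^2-\lambda\sum_{x\in D}d_x^2.$$
So $\mathbf d$ vanishes on $D$, and hence on all core labels. Applying (3) to each part now gives $-\lambda<\Delta_{S_i}(\mathbf d)=-\mathbf d(S_i)^2$. □

**Proposition 9.** *Every exchange set $R$ has probability $O\big(\lambda/(n^2s)\big)$.*

*Proof.* For $0\le t\le n$, let $R_t=\{\mathbf y\in R:|\mathbf y|=t\}$. It suffices to show that $\Pr[R_t]=O(\lambda/(n^3s))$.

*Case 1: some part $S$ exposes more than $16m$ labels.* Let $D$ consist of $16m$ of them. By Lemma 8, $\mathbf y_D$ is a function of the trace on $R_t$. Lemma 7 gives $\Pr[R_t]=O(2^{-16m})=O(s^{-4})$. This is enough since $s\ge n$.

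*Case 2: every part exposes at most $16m$ labels.* Let $S$ be the part given by the first conclusion of Lemma 4, and let $D$ be the union of the four exposed inner groups. Again there is a function $\psi$ such that $\mathbf y_D=\psi(\sigma(\mathbf y))$ on $R_t$.

Let $\mathbf w$ be the restriction of $\mathbf y$ to the labels that are not counters. No counter is adjacent to $D$, so both $\mathbf y_D$ and $\sigma(\mathbf y)$ depend only on $\mathbf w$. By Lemma 7, the probability that $\mathbf w$ has an extension in $R_t$ is $O(2^{-4m})=O(1/s)$.

Fix such a $\mathbf w$. All its extensions in $R_t$ have the same trace and the same sum $X_1+X_2+X_3$. By Lemma 8, they give at most $(2\sqrt\lambda+1)^2=O(\lambda)$ values of $(X_1,X_2,X_3)$. The counters are independent of $\mathbf w$, so Lemma 6 gives $\Pr[R_t\mid\mathbf w]=O(\lambda/n^3)$. Multiplying the two bounds concludes the proof. □

*Proof of Theorem 2.* The first item is Proposition 3. By Proposition 9, covering all labelsets takes $\Omega(n^2s/\lambda)$ exchange sets. Since $\lambda\le4(1+\eta)$, Lemma 5 gives the second item. The final statement follows from Proposition 1 and the upper bound quoted in Section 3.1. □

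## 7 CONSEQUENCES

We now consider $(\min,+)$ circuits with real constants and monotone arithmetic circuits, that is, $(+,\times)$ circuits with positive constants. Gates have at most two inputs and are all connected to the output. Certificates are defined as before, with the first operation playing the role of $\vee$ and the second that of $\wedge$.

Both proofs below use the same **translation**. Suppose that there are $n$ disjoint pairs of input variables, and that every certificate has exactly one leaf from each pair. Replace the $i$-th pair by $Y_i$ and $\neg Y_i$, all other leaves by $\top$, and the operations by $\vee$ and $\wedge$. The result is a DNNF. Indeed, if both children of a $\wedge$-node reached the $i$-th pair, then some certificate would have two leaves from it.

### 7.1 PURE DYNAMIC PROGRAMMING

The flashlight method uses an encoding only to minimize the loss. Circuits over $(\min,+)$ are the usual model of pure dynamic programming for such a task [Jukna, 2015]. They carry no decomposability requirement.

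**Corollary 10.** *Let $\mu$ be the matrix of Theorem 2. The smallest $(\min,+)$ circuit that computes*
$$\min_{\mathbf y}\Big(q_\mu(\mathbf y)+\sum_ic_{i,y_i}\Big)$$
*for all non-negative inputs $(c_{i,0},c_{i,1})_{i\in[n]}$ has size $\Theta(n^2s)$. For $1-\mu$ in place of $\mu$, size $O(s)$ suffices.*

*Proof.* The upper bounds come from evaluating the encodings over $(\min,+)$.

For the lower bound, note that each certificate computes a form $\langle\mathbf k,\mathbf c\rangle+\gamma$ with $\mathbf k\in\mathbb N^{2n}$, and that the circuit computes the minimum of these forms. Every form has $k_{i,0}+k_{i,1}\ge1$ for each $i$. Otherwise it would fall below the true minimum when $c_{i,0}=c_{i,1}$ is large and the other inputs are $0$. So every form has degree $\|\mathbf k\|_1\ge n$. Equality holds exactly when $\mathbf k$ is the indicator vector $\chi_{\mathbf y}$ of $\{(i,y_i):i\in[n]\}$ for some $\mathbf y$.

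Fix $\mathbf y$. Set the inputs to $T$ on the support of $\chi_{\mathbf y}$ and to $T^2$ elsewhere. For large $T$, the true minimum is $nT+q_\mu(\mathbf y)$, and all forms with $\mathbf k\neq\chi_{\mathbf y}$ exceed it. Hence forms with $\mathbf k=\chi_{\mathbf y}$ exist, and their least constant $\gamma$ is $q_\mu(\mathbf y)$.

We now take the lower envelope, as in Jerrum and Snir [1982]. At each $\min$ gate, delete an incoming edge if the least degree of its forms exceeds that of the other input. Then discard disconnected gates. Exactly the certificates of degree $n$ remain. The translation, with the constants as leaf weights, yields a $0$-representation of $q_\mu$, and Theorem 2 applies. □

### 7.2 CARDINALITY CONSTRAINTS

The **$p$-slice** of a circuit is the boolean function that accepts its models with exactly $p$ true variables. Lemma 11 of Ledaguenel et al. [2026] builds the slices $0,\dots,p$ of an sDNNF $\kappa$ in total size $O(p^2|\kappa|)$. A single slice can already require this size.

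The **model polynomial** of a circuit is the sum, over its models, of the product of their true variables. An sd-DNNF that mentions all variables gives a monotone circuit for this polynomial of no greater size, by replacing its negative literals by $1$.

**Corollary 11.** *For all integers $1\le p\le N/2$, there is an sd-DNNF $\kappa$ of size $O(N)$ on $N$ variables such that:*

1. *every DNNF for its $p$-slice has size $\Omega(p^2N)$;*
2. *its model polynomial has a monotone arithmetic circuit of size $O(N)$, while every monotone arithmetic circuit for the homogeneous component of degree $p$ has size $\Omega(p^2N)$.*

*Proof.* A certificate of a DNNF for a slice mentions every variable, since flipping a variable changes the cardinality. Replacing negative literals by $1$ thus gives a monotone circuit with the same monomials as the degree $p$ component. It suffices to bound the size of monotone circuits with these monomials and arbitrary positive coefficients.

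For bounded $p$, take for $\kappa$ a smooth tautology. All $N$ variables occur in the component, which gives $\Omega(N)$. From now on, assume that $p$ is large.

*One block.* Apply Theorem 2 with $s=n=\lfloor p/3\rfloor$. Extend $F^{1-\mu}$ with:

- variables $Y_i'\Leftrightarrow Y_i$ and $\bar Y_i\Leftrightarrow\neg Y_i$ for each label;
- a variable $\bar Z_{ij}\Leftrightarrow\neg Z_{ij}$ for each gap;
- variables $W_1,\dots,W_n$ subject to $W_1\ge\dots\ge W_n$;
- $p-2n-|E|\ge0$ variables that are forced to be true.

This function has $p+2n+|E|\le2p$ variables. It has an sd-DNNF $\kappa_0$ of size $O(p)$: the copies are added at the leaves, and the chain of the $W_j$ is a disjunction of $n+1$ terms that share their prefixes and suffixes.

A model with $k$ true variables $W_j$ has cardinality $p+|\mathbf y|+k-n$. So the $p$-slice of $\kappa_0$ has exactly one model for each $\mathbf y$, in which the true $W_j$ are $W_1,\dots,W_{n-|\mathbf y|}$.

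Take a monotone circuit with the monomials of this slice, and translate it using the pairs $(Y_i,\bar Y_i)$. Give weight $-1$ to the former leaves $Z_{ij}$, weight $j-n$ to the former leaves $W_j$, and weight $0$ to the others. By (1), every certificate compatible with $\mathbf y$ has weight
$$-\sum_{ij\in E}y_iy_j-\sum_{j=1}^{n-|\mathbf y|}(n-j)=q_\mu(\mathbf y)-\binom n2.$$
We obtain a $0$-representation of $q_\mu$, so the circuit has size $\Omega(n^3)=\Omega(p^3)$.

*Several blocks.* Place $\lfloor N/(2p)\rfloor$ copies of $\kappa_0$ on disjoint blocks of the $N$ variables. Let $\kappa$ state that one block satisfies its copy and that all variables outside this block are false. This disjunction is smooth. It is deterministic because every model of $\kappa_0$ has a true variable. It has size $O(N)$ once prefixes and suffixes of negative literals are shared.

Consider a monotone circuit with the monomials of the $p$-slice of $\kappa$. There is no cancellation, so every gate is homogeneous. Replace the gates of degree $0$ by constants. Two kinds of gates have all their monomials within a single block.

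- A gate of degree strictly between $0$ and $p$. Some fixed non-constant monomial extends each of its monomials to an output monomial.
- A product gate of degree $p$ with two non-constant inputs. Every product of a monomial of one input by a monomial of the other is an output monomial.

Assign these gates to their blocks. The output is a positive linear combination of gates of the second kind. Summing those assigned to one block therefore gives a circuit with the monomials of the slice of that block. Its size is linear in the number of gates assigned to the block. Each block thus receives $\Omega(p^3)$ gates, for a total of $\Omega(p^2N)$. □

## 8 CONCLUSION

The dense encoding of Ledaguenel et al. [2026] is optimal in the worst case up to a constant factor, for compiled sizes from $n$ to $2^{n^{1/10}}$. The cardinality construction on which it rests is optimal as well. Other auxiliary variables, non-smooth circuits, constant additive errors and general $(\min,+)$ circuits do not remove the quadratic factor.

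Our fixed graph $H$ is enormous, so the result says nothing about a particular dataset. Finding examples with small constants remains open. The result also leaves room for faster enumeration by other means, such as sharing work between successive minimizations.

## References

Antoine Amarilli, Pierre Bourhis, Louis Jachiet, and Stefan Mengel. A circuit-based approach to efficient enumeration. In *ICALP*, 2017. Full version: arXiv:1702.05589.

Antoine Amarilli, Florent Capelli, Mikaël Monet, and Pierre Senellart. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems*, 64, 2020.

Simone Bova, Florent Capelli, Stefan Mengel, and Friedrich Slivovsky. Knowledge compilation meets communication complexity. In *IJCAI*, 2016.

Hauke Brinkop and Klaus Jansen. Solving cut-problems in quadratic time for graphs with bounded treewidth. arXiv:2101.00694, 2021.

Florent Capelli, Alberto Del Pia, and Silvia Di Gregorio. A knowledge compilation take on binary polynomial optimization. arXiv:2311.00149, 2023.

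Adnan Darwiche and Pierre Marquis. A knowledge compilation map. *Journal of Artificial Intelligence Research*, 17:229–264, 2002.

Eduard Eiben, Daniel Lokshtanov, and Amer E. Mouawad. Bisection of bounded treewidth graphs by convolutions. In *ESA*, 2019.

Tesshu Hanaka, Yasuaki Kobayashi, and Taiga Sone. A (probably) optimal algorithm for Bisection on bounded-treewidth graphs. arXiv:2002.12706, 2020.

Mark Jerrum and Marc Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3), 1982.

Stasys Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems*, 57, 2015.

Kacper Kluk and Jesper Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121, 2025.

Tuukka Korhonen. Lower bounds on dynamic programming for maximum weight independent set. arXiv:2102.06901, 2021.

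Arthur Ledaguenel, Florent Capelli, and Jean-Marie Lagniez. Efficient confidence set enumeration for multi-label conformal classification. In *UAI*, PMLR 337:3298–3322, 2026.

George J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

Ghassan Najjar, Céline Berthou, and Héléna Vorobieva. Scaling multi-label conformal prediction with label interactions for a large number of labels. In *Machine Learning and Knowledge Discovery in Databases. Research Track*, pages 111–128, 2026.

Claus-Peter Schnorr. A lower bound on the number of additions in monotone computations. *Theoretical Computer Science*, 2, 1976.

Volker Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 1973.

## A PROOF OF PROPOSITION 3

We write $[V=\alpha]$ for the literal that gives the value $\alpha$ to the variable $V$.

*Connectors and counters.* For a linked pair $\{x,w\}$ and bits $\alpha,\beta$, let
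$$P_{xw}^{\alpha\beta}=\bigwedge_{u\text{ connector of }\{x,w\}}\ \bigvee_{\gamma\in\{0,1\}}\big([Y_u=\gamma]\wedge[Z_{xu}=\alpha\gamma]\wedge[Z_{wu}=\beta\gamma]\big).$$
For a core label $x$, which may have no counters, let
$$P_x^\alpha=[Y_x=\alpha]\wedge\bigwedge_{u\text{ counter of }x}\ \bigvee_{\gamma\in\{0,1\}}\big([Y_u=\gamma]\wedge[Z_{xu}=\alpha\gamma]\big).$$
These circuits have total size $O(n)$. Their variable sets do not depend on the superscripts, and are disjoint for distinct subscripts. Below, an assignment used as a superscript stands for its relevant restriction.

*Groups.* Order the vertices of $H$ with the hubs first and then each tree from its root downwards. Each vertex $v$ has at most three earlier neighbors. List the labels of their groups, followed by those of $K_v$, as $x_1,\dots,x_k$ with $k\le4m$. For an assignment $\beta$ of this list, let
$$Q_v^\beta=\bigwedge_{j:\,x_j\in K_v}\Big(P_{x_j}^\beta\wedge P_{x_1x_j}^\beta\wedge\dots\wedge P_{x_{j-1}x_j}^\beta\Big).$$
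Each core label and each linked pair occurs as a subscript for exactly one vertex $v$.

Build these conjunctions from left to right with binary nodes, sharing equal prefixes between assignments. The inner prefix ending at $P_{x_ix_j}$ depends on $i+1$ bits of $\beta$. The outer prefix ending at $j$ depends on $j$ bits. All the circuits $Q_v^\beta$ together therefore need
$$O\Big(\sum_{j\le k}\Big(2^j+\sum_{i<j}2^{i+1}\Big)\Big)=O(2^{4m})$$
additional edges.

*Assembly.* For a tree vertex $v$ and an assignment $\alpha$ of the groups of its earlier neighbors, let
$$T_v^\alpha=\bigvee_{\gamma\in\{0,1\}^{K_v}}\Big(Q_v^{\alpha\gamma}\wedge\bigwedge_{v'\text{ child of }v}T_{v'}^\gamma\Big).$$
With $\beta$ ranging over the assignments of the four hub groups, the final circuit is
$$\bigwedge_{u\text{ isolated}}(Y_u\vee\neg Y_u)\ \wedge\ \bigvee_\beta\Big(\bigwedge_{v\text{ hub}}Q_v^\beta\wedge\bigwedge_{v\text{ root}}T_v^\beta\Big).$$

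Its models give arbitrary values to the labels and the value $y_iy_j$ to each $Z_{ij}$, so it computes $F^{1-\mu}$. Every conjunction joins disjoint variable sets. The children of every disjunction have the same variables and pairwise disagree on some label. The circuit is thus an sd-DNNF. Each of the constantly many vertices of $H$ contributes $O(2^{4m})$ edges, so the total size is $O(n+2^{4m})$. □
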